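\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\e}{\varepsilon}
\newcommand{\ha}{\hat a}
\newcommand{\hb}{\hat b}
\newcommand{\hQ}{\widehat Q}
\allowdisplaybreaks

\title{Lower Semicomputable Sum Capacities\\ of Two-Message Relayless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Finite-alphabet memoryless relayless networks with rational transition probabilities are considered. It is shown that a number above an absolute constant is the sum capacity of a two-user interference channel if and only if it is lower semicomputable. The same holds for a network with two messages and three decoders, whether or not each encoder also knows the other message; this includes a three-receiver broadcast channel. In both cases, fixed alphabets give all lower semicomputable numbers in an interval of length one. The proof uses the undecidability theorem for tailored games of [Bowen, Chapman, and Vidick, 2025].
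\end{abstract}

\section{Introduction}

This paper asks which numbers are sum capacities of memoryless relayless networks with finite alphabets and rational transition probabilities. Muramatsu \cite{M22} gave a multi-letter capacity region for every message access structure; earlier multi-letter regions appear in \cite{A71}\cite{SV06}. The standard single-letter regions can be strictly smaller \cite{NXY15}\cite{HLL26}. A multi-letter formula shows that the sum capacity is {\em lower semicomputable}, that is, the limit of a computable nondecreasing sequence of rationals.

The contribution of this paper is a converse to that observation. Every lower semicomputable number above an absolute constant is exactly the sum capacity of a two-user interference channel. It is also the sum capacity of a two-message network with three decoders, under all access structures from separate encoders to full cooperation. Furthermore, the weighted sum capacity of any network in our class, as a function of the weights in the unit cube, is reproduced up to an additive integer by a family of these two-message networks on fixed alphabets. Numbers below the constant and the two-receiver broadcast channel are not covered.

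The closest work is that of Wydaeghe \cite{W27}, who obtains all nonnegative lower semicomputable numbers from Gaussian networks with many relays or many users. The following results for discrete channels are quoted from the account in \cite[Section 1]{W27}. Peng excluded uniform approximation of the sum capacity of one-sided interference channels. A deterministic two-user interference channel with a noncomputable sum capacity is known. Gray and Etz obtained all nonnegative lower semicomputable sum capacities with two senders and multicast groups of variable size. Here the number of decoders is two or three, and the alphabets stay fixed over a unit interval of capacities.

Several ideas come from elsewhere. The question is modeled on the description of entropies of shifts of finite type by Hochman and Meyerovitch \cite{HM10}. Checking longer prefixes of a number on geometrically smaller parts of a structure appears in \cite{HM10}\cite{W27}. Our tests are labeled versions of the subgroup tests of \cite{BCLV}, and their soundness rests on \cite{BCV}, which strengthens \cite{JNVWY}. Xiao \cite{X26} encodes such tests in a quantum channel through letters that carry local views with random identifiers, as we do, and obtains an approximation gap. An exact value requires a rate loss linear in the number of violations, with no additive error. This is proved in Section~\ref{sec:converse}.

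We use the following notation. Logarithms have base $2$, and $\chi(\cdot)$ is the indicator of a statement. For a random vector $X$ of $k$ bits, let $\dfc(X)\equiv k-H(X)$. The deficiencies of disjoint subvectors sum to at most $\dfc(X)$. For a nonnegative vector $a$, let $|a|$ be the sum of its entries. The symbols $\vee$ and $\wedge$ denote the entrywise maximum and minimum, and $1_J$ is the indicator vector of $J$.

\section{Relayless Networks}

As in \cite{M22}, an access structure specifies the messages known to each encoder, and Decoder $j$ reproduces a set $\mathcal D(j)$ of messages. We assume that the channel is stationary and memoryless, all alphabets are finite, and every message is demanded by some decoder. The capacity region is defined by vanishing average error probability. Let $C_{\rm sum}(W)$ be the largest sum of rates for channel $W$. We call $W$ {\em rational} if its transition probabilities are rational.

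\begin{example}[Two-user interference channel]\label{ex:ic}
For $i\in\{1,2\}$, Encoder $i$ has access only to Message $i$, and Decoder $i$ reproduces it.
\end{example}

\begin{example}[Two messages and three decoders]\label{ex:bc}
Decoders $1$ and $3$ reproduce Message $1$, and Decoder $2$ reproduces Message $2$. Encoder $i\in\{1,2\}$ has access to Message $i$ and possibly to the other message. This gives four access structures. When both encoders know both messages, the network is a three-receiver broadcast channel.
\end{example}

We call $K\subset[0,\infty)^d$ an {\em enumerable set} if it is a nonempty, bounded, computably enumerable set of rational vectors. Let
\[
 h_K(\lambda)\equiv\sup_{R\in K}\lambda\cdot R .
\]

\begin{lem}\label{lem:multi}
The capacity region is the closure of the set of nonnegative vectors satisfying
\begin{equation}
 nR_s\le \min_{j:\,s\in\mathcal D(j)} I(U_s;Y_j^n)\quad\text{for all }s
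 \label{eq:multi}
\end{equation}
for some $n$, some independent uniform finite variables $U_s$, and inputs that are functions of the variables accessible to the respective encoders. For a rational channel, it is the closure of an enumerable set.
\end{lem}
\begin{IEEEproof}
This is the standard multi-letter argument. Necessity comes from the Fano inequality after the randomness of the encoders is fixed. Sufficiency comes from random coding over blocks of length $n$, with each message decoded separately. For a rational channel, the choices in (\ref{eq:multi}) can be listed, and the mutual informations are computable.
\end{IEEEproof}

\section{Sum Capacity}

We have the following two theorems. The channels of Theorem~\ref{thm:main} are constructed in Section~\ref{sec:channel}, the converse is proved in Section~\ref{sec:converse}, and a code is given in Section~\ref{sec:code}. Theorem~\ref{thm:range} is proved in Section~\ref{sec:range}.

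\begin{thm}\label{thm:main}
Let $K\subset[0,\infty)^d$ be an enumerable set. For each of Examples~\ref{ex:ic} and~\ref{ex:bc}, there are finite alphabets, an integer $N$, and channels $W_\lambda$ on these alphabets such that
\[
 C_{\rm sum}(W_\lambda)=N+h_K(\lambda)\quad\text{for all }\lambda\in[0,1]^d .
\]
The transition probabilities are polynomials in $\lambda$ with rational coefficients. In Example~\ref{ex:ic}, $W_\lambda$ is deterministic when $\lambda\in\{0,1\}^d$. In Example~\ref{ex:bc}, the same channels serve all four access structures.
\end{thm}

\begin{thm}\label{thm:range}
For each of Examples~\ref{ex:ic} and~\ref{ex:bc}, there is an integer $N_0$ such that a real number $\alpha\ge N_0$ is the sum capacity of a rational channel if and only if it is lower semicomputable. One choice of alphabets suffices for all lower semicomputable $\alpha\in[N_0,N_0+1)$. In Example~\ref{ex:bc}, the channel can be chosen independently of the access structure.
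\end{thm}

\begin{rem}
By Lemma~\ref{lem:multi}, $h_K$ may be the weighted sum capacity of any rational relayless network with $d$ messages. With $d=1$ and $\lambda=1$, we find that the fractional parts of sum capacities of deterministic two-user interference channels are exactly the lower semicomputable numbers in $[0,1)$. Chaitin's halting probability is one of them.
\end{rem}

\begin{rem}
Let $q_1,q_2,\ldots$ be a computable list of the rationals in $(0,1)$. Let $K$ consist of the sums $\sum_{i\le m}2^{-i}v_i$ with $v_i\in\{(q_i,0),(0,1)\}$. Then $h_K(1,t)=\sum_i2^{-i}\max\{q_i,t\}$. Thus the sum capacity of a two-user interference channel can fail to be differentiable at every rational value of one erasure probability.
\end{rem}

\section{Construction of Channels}\label{sec:channel}

\subsection{Tests}

A {\em structure} with generator set $\Gamma$ and label set $\cL$, both finite, is a finite nonempty set $V$ with a permutation for each $g\in\Gamma$ and a map $\ell:V\to\cL$. Words in the generators and their inverses act with the rightmost letter first.

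A {\em test} consists of a finite list $\cW$ of words and a rule. At $v\in V$, the rule reads $\{\ell(wv)\}_{w\in\cW}$ and either rejects or selects some words of $\cW$. We say that $v$ is {\em violated} if the rule rejects or a selected word moves $v$. A condition $wv=w'v$ is imposed by selecting $w'^{-1}w$. Let $\viol(V)$ be the number of violated points. The following lemma is proved in Appendix~\ref{sec:single}.

\begin{lem}\label{lem:test}
For every enumerable set $K$, there are a test, a map $r:\cL\to\{0,\ldots,r_{\max}\}^d$, and a constant $C_0$ such that
\begin{equation}
 \sum_{v\in V}\lambda\cdot r(\ell(v))\le |V|h_K(\lambda)+C_0\viol(V)
 \label{eq:test}
\end{equation}
for all structures and all $\lambda\in[0,1]^d$. Moreover, the supremum of $|V|^{-1}\sum_v\lambda\cdot r(\ell(v))$ over structures without violations is $h_K(\lambda)$.
\end{lem}

We replace each $g^{-1}$ by a new generator $\bar g$ and require $\bar ggv=v$. This changes only $C_0$. We can therefore assume that $\cW$ consists of all words of length at most $k$ without inverses.

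\subsection{Keys}

A {\em view} is a map $y(w)=(\ell^w,\xi^w)$ from $\cW$ to $\cL\times\FF$ such that the rule does not reject $\{\ell^w\}$ and $\xi^w=\xi^\emptyset$ for every selected $w$. On words of length less than $k$, define $y^\circ(w)\equiv y(w)$ and $y^g(w)\equiv y(wg)$. Fix an integer $D$ and an injection $c$ into $\{1,\ldots,D-1\}$, defined on pairs consisting of a generator and a map from these shorter words to $\cL\times\FF$. For $m\in\{0,\ldots,7\}$, let
\[
 [m,t]\equiv
 \begin{cases}
 0&\text{if }m\le2\quad\text{($m$ is {\em low})}\\
 D&\text{if }3\le m\le5\quad\text{($m$ is {\em high})}\\
 t&\text{if }m\ge6\quad\text{($m$ is {\em middle})}.
 \end{cases}
\]

One channel use has $M$ {\em sites}, where $M$ is chosen in Section~\ref{sec:converse}. Each site has one {\em port} for each $g\in\Gamma$. A {\em key} $Q$ assigns a view to each site, where the $M$ views have the same $\ell^\emptyset$. It also assigns $m,m'\in\{0,\ldots,7\}$ and $z,z'\in\FF$ to each port. The {\em levels} of port $g$ at a site with view $y$ are
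\[
 a\equiv[m',c(g,y^g)],\qquad b\equiv[m,c(g,y^\circ)].
\]
Let $F$ be the part of $Q$ formed by all $\xi^\emptyset$, $m$, and $z$. It has $f\equiv M(1+4|\Gamma|)$ bits.

\subsection{Channel for Example~\ref{ex:ic}}

Encoder $2$ sends a key $Q$. Decoder $1$ receives $Q$, and Decoder $2$ receives $F$. The other components are as follows.
\begin{enumerate}
\item At each port, Encoder $1$ sends $A,B,G\in\FF^D$, and Encoder $2$ sends $Z\in\FF^{2D}$. Decoder $1$ receives $(A^{\le a},G^{\le b},B^{>b})$, where the superscripts specify bit positions. Decoder $2$ receives $Z+(A^{\le a},B^{\le b})$, with zeros appended to the second term.
\item At each site, Encoder $1$ sends $(\ell',\beta)\in\cL\times\FF^2$. Decoder $1$ receives $\chi(\ell'=\ell^\emptyset)\beta$.
\item For each $i\le d$, Encoder $1$ sends $r_{\max}$ bits. Decoder $1$ receives the first $r_i(\ell^\emptyset)$ of them with probability $\lambda_i$, and an erasure symbol otherwise. The erasures are independent.
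\end{enumerate}
Let $N\equiv f+M(3D|\Gamma|+2)$.

\subsection{Channel for Example~\ref{ex:bc}}

All channel states below are independent of each other and of the inputs, and are reported to the decoder concerned. We say that a decoder {\em hears} a binary vector $T$ {\em through coin} $h\in\{0,1\}$ if it receives $Z+hT$. Here $Z$ is an additional input, called a {\em probe}. Encoder $1$ sends the probes of Decoders $1$ and $3$, and Encoder $2$ sends those of Decoder $2$. Labels and keys are written as binary vectors.
\begin{enumerate}
\item Encoder $2$ sends a key $Q$. Decoder $2$ receives $F$ and hears $Q$ through a fair coin.
\item Encoder $1$ sends two bits $A,B$ at each port. Decoder $1$ receives all bits $A$. It hears the vector formed by all bits $B$ and $\ell^\emptyset$ through a fair coin. Decoder $3$ is the same with $A$ and $B$ exchanged.
\item Number the triples in $\{0,\ldots,D\}\times\{0,\ldots,7\}\times\FF$ by $1,\ldots,L$. At each port, let $\ha$ and $\hb$ be the numbers of $(a,m',z)$ and $(b,m,z')$, and let $\theta,\theta'$ be states uniform on $\{1,\ldots,16L\}$. Decoder $2$ hears $A$ through $\chi(\theta\le\ha)$ and $B$ through $\chi(\theta'\le\hb)$.
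\item A {\em switch} delivers one bit from Encoder $2$ to Decoder $2$ when it is on, and an independent uniform bit otherwise. Whether it is on is a function of $Q$ and a finite state. Each port has two switches, which are on with probabilities $\phi(\ha)$ and $\phi(\hb)$, where $\phi(t)\equiv t/(16L)-t^2/(512L^2)$. For each $i\le d$, there are also $r_{\max}$ switches. The first $r_i(\ell^\emptyset)$ are on with probability $\lambda_i$, and the others are off.
\end{enumerate}
Let $n_1$ and $n_2$ be the numbers of probe bits per use for Decoders $1$ and $2$. Let $N\equiv M|\Gamma|+f+n_1+n_2$.

\section{Proof of the Converse}\label{sec:converse}

Fix $n$, variables $U_1,U_2$, inputs, and rates satisfying (\ref{eq:multi}). From now on, $A$, $B$, $Q$, and $F$ refer to the whole block. Let $V$ be the set of its $nM$ sites, let $\cP\equiv V\times\Gamma$ be the set of ports, and let $P\equiv|\cP|$. Define
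\[
 \Theta\equiv\frac1M E\sum_{v\in V}\lambda\cdot r(\ell_v^\emptyset).
\]
The letter $C$ denotes constants that depend on the test and $r$, but not on $n$, $M$, $\lambda$, or the inputs. For each example, we find $\delta\ge0$ such that
\begin{align}
 n(R_1+R_2)&\le nN+\Theta-\delta \label{eq:goal1}\\
 \Theta&\le nh_K(\lambda)+C\delta/M. \label{eq:goal2}
\end{align}
The converse follows by choosing $M$ at least as large as the constant in (\ref{eq:goal2}).

\subsection{Common Lemmas}

\begin{lem}\label{lem:events}
Consider $q$ nonempty events $\mathcal E_j$, each determined by at most $\kappa$ bits of $F$, where each bit is used by at most $\kappa$ events. Then $q\le C_\kappa[\dfc(F)+\sum_j\Pr(\mathcal E_j)]$, where $C_\kappa$ depends only on $\kappa$.
\end{lem}
\begin{IEEEproof}
Greedily choose at least $q/\kappa^2$ events that use disjoint sets of bits. Each has probability at least $2^{-\kappa}$ under the uniform distribution. Either its actual probability is at least $2^{-\kappa-1}$, or the Pinsker inequality bounds the deficiency of its bits below by a positive constant. The lemma follows by summation.
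\end{IEEEproof}

\begin{lem}\label{lem:extract}
Let $Q$ have any distribution. Fix a permutation $\pi$ of $\cP$ and a map $\ell^*:V\to\cL$, and let
\[
 \e\equiv\dfc(F)+E|\{p:a_p\ne b_{\pi(p)}\}|+E|\{v:\ell_v^\emptyset\ne\ell^*(v)\}|.
\]
Then $\Theta\le nh_K(\lambda)+C\e/M$.
\end{lem}
\begin{IEEEproof}
Call $p=(v,g)$ irregular if $\pi(p)=(v',g')$ with $g'\ne g$. For such a port, $a_p\ne b_{\pi(p)}$ whenever $m_{\pi(p)}$ is middle. By Lemma~\ref{lem:events}, there are at most $C\e$ irregular ports. Define $gv\equiv v'$ at the other ports, and extend each $g$ to a permutation of $V$. With $\ell^*$, this gives a structure.

Let $v$ be a violated point such that no port $(wv,g)$, $w\in\cW$, is irregular. This excludes at most $C\e$ points. Let $\mathcal E_v$ be the event that $m$ is middle at all these ports. If the rule does not reject at $v$, we choose a selected word $w_0$ that moves $v$ and also require $\xi^\emptyset_{w_0v}\ne\xi_v^\emptyset$.

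Suppose that $\mathcal E_v$ occurs, that $a_p=b_{\pi(p)}$ at all these ports, and that $\ell^\emptyset=\ell^*$ at their sites. Since $c$ is injective, we have $y_u(w'g)=y_{gu}(w')$ for $u=wv$ and $|w|,|w'|<k$. Induction gives $y_v(w)=(\ell^*(wv),\xi^\emptyset_{wv})$ for all $w\in\cW$. This contradicts the definition of a view.

Hence $\mathcal E_v$ forces a discrepancy counted in $\e$, and each discrepancy is charged to at most $|\cW|$ points. Lemma~\ref{lem:events} gives $\viol(V)\le C\e$. The result now comes from (\ref{eq:test}).
\end{IEEEproof}

We use the theorem of Friedgut, Kalai, and Naor \cite{FKN}: a function $\{\pm1\}^P\to\{\pm1\}$ with Fourier weight at least $1-\eta$ at degree one differs from some $\pm x_p$ with probability at most $C\eta$.

\begin{lem}\label{lem:fkn}
Let $y:\{\pm1\}^{\cP}\to[-1,1]^{\cP}$. Let $\mathsf S_t\equiv E[y(x)\cdot y(x')]$, where the pairs $(x_p,x'_p)$ are independent and have uniform marginals and correlation $t$. Then there are a map $\pi:\cP\to\cP$ and signs $\epsilon_p$ such that
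\[
 \sum_pE|y_p(x)-\epsilon_px_{\pi(p)}|\le C[2P-4\mathsf S_{1/2}+3\mathsf S_0].
\]
\end{lem}
\begin{IEEEproof}
Let $w_0,w_1$ be the Fourier weights of $y_p$ at degrees zero and one. Its contribution to $\mathsf S_0$ is $w_0$, and its contribution to $\mathsf S_{1/2}$ is at most $w_0+w_1/2+(1-w_0-w_1)/4$. Hence the sum of $\eta_p\equiv1-w_1$ is at most the expression in brackets. The sign of $y_p$, with ties broken arbitrarily, is within $\eta_p$ of $y_p$ both in mean and in mean square. It therefore has degree-one weight at least $1-4\eta_p$, and \cite{FKN} applies.
\end{IEEEproof}

For fixed vectors of levels $a,b$, define
\begin{equation}
 e(a,b)\equiv2H(A^{\le a},B^{\le b})-|a|-|b|+2\dfc(A)+2\dfc(B).
 \label{eq:e}
\end{equation}
This function is submodular and changes by at most one when an entry changes by one. Since $H(A^{\le a})\ge|a|-\dfc(A)$, and similarly for $B$, we have
\begin{equation}
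 e(a,b)\ge\bigl||a|-|b|\bigr|.
 \label{eq:size}
\end{equation}
It should be noted that the value of a nonnegative submodular function at a join or a meet is at most the sum of its values at the two arguments.

\subsection{Converse for Example~\ref{ex:ic}}

Here $(A,B)$ is independent of $Q$. For fixed $a,b$, let
\[
 \Delta_1\equiv PD-|b|-H(B^{>b}|A^{\le a}),\qquad
 \Delta_2\equiv H(B^{\le b}|A^{\le a}).
\]
Both are nonnegative. At site $v$, let $\ell^*(v)$ maximize $\Pr(\beta\ne0,\ell'=\ell)$ over $\ell$. For every other $\ell$, this probability is at most $1/2$, so $H(\chi(\ell'=\ell)\beta)\le1+\frac12\log3<9/5$. Let $\Delta_3\equiv\frac15E|\{v:\ell_v^\emptyset\ne\ell^*(v)\}|$. We have
\begin{align*}
 nR_1&\le E[H(A^{\le a})+PD-\Delta_1]+2nM-\Delta_3+\Theta\\
 nR_2&\le nf-\dfc(F)+2PD-E[H(A^{\le a})+\Delta_2],
\end{align*}
where the expectations are over the levels of $Q$. The first inequality comes from bounding the entropy of $Y_1^n$ given $Q$ and the erasure pattern. The second comes from $I(U_2;Y_2^n)\le H(Y_2^n)-H(Y_2^n|X_2^n)$. Thus (\ref{eq:goal1}) holds with
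\[
 \delta\equiv E[\Delta_1+\Delta_2]+\Delta_3+\dfc(F).
\]

\begin{lem}\label{lem:nine}
Let $\varphi(a,b)$ be nonnegative and submodular, and let it change by at most one when an entry changes by one. For every $J\subset\cP$, there is a vector $a(J)$ such that $\varphi(a(J),D1_J)\le9E\varphi(a,b)+C\delta$.
\end{lem}
\begin{IEEEproof}
We couple nine copies of $Q$, arranged in a $3\times3$ array, by generating their symbols $m_p$ one port at a time. Call a port exceptional if, for some copy, the distribution of $m_p$ given the past of that copy gives probability less than $1/3$ to the low class or the high class. The uniform probability of each class is $3/8$. By the chain rule and the Pinsker inequality, the expected number of exceptional ports is at most $C\dfc(F)$.

At an exceptional port, we draw the nine symbols independently from their conditional distributions. At any other port, we choose $t\in\{1,2,3\}$ uniformly. If $p\in J$, the copies in row $t$ are conditioned to be high. If $p\notin J$, the copies in column $t$ are conditioned to be low. A remaining copy with conditional distribution $\mu$ is drawn from $\frac32\mu-\frac12\mu(\cdot|\text{that class})$, which is a distribution. Every copy thus retains its conditional distribution. Finally, we complete each copy to a key, given its symbols.

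Take the meet of the pairs $(a,b)$ in each row, and then the join of the three results. The expected value of $\varphi$ at this pair is at most $9E\varphi(a,b)$. Its second component equals $D1_J$ outside the exceptional ports. Correcting that component proves the lemma.
\end{IEEEproof}

First, we show that $Ee(a,b)\le C\delta$. We have
\[
 H(B^{>b}|B^{\le b})\ge H(B^{>b}|A^{\le a})-\Delta_2,
 \qquad H(B^{\le b}|A)\le\Delta_2 .
\]
Lemma~\ref{lem:nine} with $\varphi=PD-|b|-H(B|B^{\le b})$ and $J=\emptyset$ therefore gives $\dfc(B)\le C\delta$. With $\varphi=H(B^{\le b}|A)$ and $J=\cP$, it gives $H(B|A)\le C\delta$, and hence $\dfc(A)\le C\delta$. From $H(A^{\le a},B^{>b})\le H(A,B)$, we obtain $|a|-|b|\le\Delta_1+H(B|A)$. Together with $H(A^{\le a},B^{\le b})\le|a|+\Delta_2$, these facts give the claim.

Next, we find a permutation. Call a pair {\em good} if its value of $e$ is at most $C\delta$; the constant increases finitely many times below. Lemma~\ref{lem:nine} gives a good pair $(a(J),D1_J)$ for every $J$. Apply (\ref{eq:size}) to the meet and the join of the pairs for $J$ and $J^c$. We find that all but $C\delta$ entries of $a(J)$ lie in $\{0,D\}$. Hence there is a set $\kappa(J)$ such that $(D1_{\kappa(J)},D1_J)$ is good. Taking meets and joins again gives
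\[
 \bigl||\kappa(J)\mathbin\triangle\kappa(J')|-|J\mathbin\triangle J'|\bigr|\le C\delta
 \quad\text{for all }J,J'.
\]
We identify sets with sign vectors and apply Lemma~\ref{lem:fkn} to $\kappa$. For uniform $J$ with sign vector $x$, coordinate $p$ of $\kappa(J)$ equals $\epsilon_px_{\pi(p)}$ outside an expected number $C\delta$ of ports.

Fix $J_0\subset\cP$. Let $J$ be uniform, and let $J'$ agree with $J$ exactly on $J_0$. Then $J_0=(J\cap J')\cup(J^c\cap J'^c)$, and each of the four sets is uniform. The corresponding set
\[
 [\kappa(J)\cap\kappa(J')]\cup[\kappa(J^c)\cap\kappa(J'^c)]
\]
differs from $\pi^{-1}(J_0)$ at an expected number $C\delta$ of ports, whatever the signs are. Therefore $(D1_{\pi^{-1}(J_0)},D1_{J_0})$ is good for every $J_0$. Taking $J_0=\cP\setminus\pi(\cP)$ in (\ref{eq:size}) shows that $\pi$ misses at most $C\delta$ ports. We change $\pi$ at that many ports to make it a permutation, and the pairs remain good.

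Finally, take the meet of any $(a,b)$ with the pair for $J_0$. From (\ref{eq:size}), we have
\[
 \Bigl|\sum_{p:\,\pi(p)\in J_0}[a_p-b_{\pi(p)}]\Bigr|\le e(a,b)+C\delta .
\]
Choosing $J_0$ according to the signs of the terms gives $E\sum_p|a_p-b_{\pi(p)}|\le C\delta$. Then (\ref{eq:goal2}) comes from Lemma~\ref{lem:extract}.
\hfill\IEEEQED

\subsection{Converse for Example~\ref{ex:bc}}

We allow all inputs to depend on both $U_1$ and $U_2$. Let $X\equiv(A,B,\{\ell_v^\emptyset\}_v)$ and $\hQ\equiv(Q,U_2)$. Since $U_1$ and $U_2$ are independent, we have
\[
 I(X;\hQ)\le\iota\equiv H(X|U_1)+H(Q|U_2).
\]

Suppose that a coin $h$ is independent of $(Z,T,O)$ and that $t\equiv\Pr(h=1)\le1/2$. Then
\begin{equation}
 H(Z+hT|h,O)\ge t[H(Z|O)+H(Z+T|O)]\ge H(hT|h,O).
 \label{eq:probe}
\end{equation}
Thus deleting such probes one at a time does not increase the output entropy. Also, by subadditivity, revealing the components of a sequence through fair coins retains at least half of its conditional entropy. Applying these facts to Decoders $1$ and $3$ and averaging, we have
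\[
 nR_1\le P+nn_1-\tfrac12[\dfc(A)+\dfc(B)+H(X|U_1)].
\]
For Decoder $2$, we first delete the probes added to $Q$. We then use the chain rule, condition the remaining outputs on $\hQ$, and delete the other probes. This gives
\[
 nR_2\le nf+nn_2+\Theta-\dfc(F)-\tfrac12H(Q|U_2)
 +E\sum_p[\phi(\ha_p)+\phi(\hb_p)]-H(A_S,B_T|\hQ,S,T),
\]
where $S\equiv\{p:\theta_p\le\ha_p\}$ and $T\equiv\{p:\theta'_p\le\hb_p\}$.

Fix a value of $\hQ$. Use (\ref{eq:e}) for the conditional distribution, with sets in place of $0$--$1$ levels. Let $S_t\equiv\{p:\ha_p\ge t\}$ and $T_t\equiv\{p:\hb_p\ge t\}$. Among random sets with given marginals, the nested one minimizes the expectation of a submodular function \cite{L83}. Applying this first to $S$ and then to $T$, we bound the last entropy below by the average of $H(A_{S_t},B_{T_{t'}})$ over $t,t'\in\{1,\ldots,16L\}$.

Let $\Delta$ be the conditional value of $\dfc(A)+\dfc(B)$. The term for $(t,t')$ is at least $|S_t|-\Delta$ if $t<t'$, and at least $|T_{t'}|-\Delta$ if $t'<t$. For $t=t'$, it equals $[|S_t|+|T_t|+e(S_t,T_t)]/2-\Delta$. The cardinalities average to $\sum_p[\phi(\ha_p)+\phi(\hb_p)]$. The loss $\Delta$ is needed only if $\min\{t,t'\}\le L$, which has probability at most $1/8$. Since $E\Delta\le\dfc(A)+\dfc(B)+2\iota$, we obtain (\ref{eq:goal1}) with
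\[
 \delta\equiv\tfrac14[\dfc(A)+\dfc(B)+\iota]+\dfc(F)
 +\frac1{512L^2}\sum_{t=1}^LEe(S_t,T_t).
\]

\begin{lem}\label{lem:types}
Let $\mathbf Q=(\hQ^0,\ldots,\hQ^4)$, where each $(X,\hQ^i)$ has the distribution of $(X,\hQ)$, and assume $I(X;\mathbf Q)\le C\delta$. For each $u\in\{1,\ldots,L\}^5$, the numbers of ports with $(\ha^0_p,\ldots,\ha^4_p)=u$ and with $(\hb^0_p,\ldots,\hb^4_p)=u$ differ by at most $C\delta$ in expectation.
\end{lem}
\begin{IEEEproof}
Define $e$ conditionally on $\mathbf Q$. This increases the expectation of each $e(S_t^i,T_t^i)$ by at most $4I(X;\mathbf Q)$. By submodularity and (\ref{eq:size}), the sizes of $\bigcap_iS^i_{u_i}$ and $\bigcap_iT^i_{u_i}$ differ by at most $C\delta$ in expectation. The lemma follows by inclusion and exclusion.
\end{IEEEproof}

Let $\sigma_p\equiv(-1)^{m_p}$. We describe a sampler that takes $X$ and $x\in\{\pm1\}^{\cP}$ and produces two copies of $\hQ$. It generates their signs one port at a time. Let $\beta_i$ be the mean of $\sigma_p$ given $X$ and the past signs of copy $i$. If $|\beta_1|,|\beta_2|\le1/2$, it chooses between the two pairs with $\sigma^1_p\sigma^2_p=x_p$, with probabilities $(1+\beta_1\sigma^1_p+\beta_2\sigma^2_p)/2$. Otherwise it draws independent signs with means $\beta_1,\beta_2$. It then completes each copy independently, given $X$ and the signs of that copy.

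If $x$ is uniform given $X$, both copies have the correct joint distribution with $X$. The chain rule and the Pinsker inequality give
\begin{equation}
 E\sum_p[\beta_1^2+\beta_2^2]\le C[\dfc(F)+\iota]\le C\delta .
 \label{eq:beta}
\end{equation}
In particular, $\sigma^1_p\sigma^2_p=x_p$ outside an expected number $C\delta$ of ports. Let $y_p$ be the product of $(-1)^{m'_p}$ over the two copies.

Fix $\psi:\{1,\ldots,L\}\to\{0,1/2\}$. Draw $(X,\hQ^0)$, and then draw independent pairs $(x_p,x'_p)$ with uniform marginals and correlations $\psi(\hb_p^0)$. Run the sampler independently on $x$ and $x'$. This gives four further copies and two vectors $y,y'$.

We verify the assumption of Lemma~\ref{lem:types}. Given $X$, $\hQ^0$, and the past signs, the distribution of the four signs at $p$ is within $C\sum_i|\beta_i|$ of its value when all $\beta_i$ vanish. The latter depends only on $\hb_p^0$ and gives each pattern probability at least $1/32$. Their divergence is therefore at most $C\sum_i\beta_i^2$. By (\ref{eq:beta}), the signs carry at most $C\delta$ bits about $X$ given $\hQ^0$. The key $\hQ^0$ and the four completions contribute at most $\iota$ each. Hence, for every $\varphi:\{1,\ldots,L\}\to\{0,1\}$, we have
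\begin{equation}
 \Bigl|E\sum_p\varphi(\ha_p^0)y_py'_p-E\sum_p\varphi(\hb_p^0)\psi(\hb_p^0)\Bigr|\le C\delta .
 \label{eq:corr}
\end{equation}

For each value of $X$, apply Lemma~\ref{lem:fkn} to $x\mapsto E[y|X,x]$. By (\ref{eq:corr}) with $\varphi=1$ and constant $\psi$, the bound of that lemma has expectation at most $C\delta$. We obtain $\pi$ and signs, depending on $X$, such that $y_p=\epsilon_px_{\pi(p)}$ outside an expected number $C\delta$ of ports. This holds for every $\psi$, and also for $(x',y')$, because the sampler always receives a uniform vector. Now take $\psi(t)=\chi(t=u)/2$ and $\varphi(t)=\chi(t\ne u)$ in (\ref{eq:corr}), and sum over $u$. We have
\[
 E|\{p:\ha_p\ne\hb_{\pi(p)}\}|\le C\delta .
\]

Given $X$, there are at least $(P-|\pi(\cP)|)/2$ disjoint pairs $\{p,p'\}$ with $\pi(p)=\pi(p')$. For each pair, $z_p\ne z_{p'}$ forces a mismatch. By Lemma~\ref{lem:events}, we can make $\pi$ a permutation by changing an expected number $C\delta$ of values. Finally, we apply Lemma~\ref{lem:extract} conditionally on $X$, with the labels contained in $X$. The conditional deficiency of $F$ averages to at most $\dfc(F)+\iota$, so (\ref{eq:goal2}) follows.
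\hfill\IEEEQED

\section{Construction of Channel Code}\label{sec:code}

Take a structure without violations, and let $n$ be its size. Use $M$ disjoint copies of it as the sites, with the $M$ copies of a point in one channel use. Encoder $2$ draws $F$ uniformly and sets
\[
 y_v(w)\equiv(\ell(wv),\xi^\emptyset_{wv}),\qquad
 m'_{(v,g)}\equiv m_{(gv,g)},\qquad
 z'_{(gv,g)}\equiv z_{(v,g)}.
\]
These are valid keys, and they satisfy $a_{(v,g)}=b_{(gv,g)}$ and $\ha_{(v,g)}=\hb_{(gv,g)}$. Encoder $1$ draws $A$ uniformly and sets $B_{(gv,g)}\equiv A_{(v,g)}$. In Example~\ref{ex:ic}, it also sets $\ell'_v\equiv\ell(v)$. All other inputs are independent and uniform. The two encoders use independent bits $U_1$ and $U_2$.

In Example~\ref{ex:ic}, $B^{\le b}$ repeats $A^{\le a}$, and $B^{>b}$ consists of the remaining bits of $A$. Hence
\begin{align*}
 I(U_1;Y_1^n)&=E|a|+PD+2nM+\Theta\\
 I(U_2;Y_2^n)&=nf+2PD-E|a|.
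\end{align*}
In Example~\ref{ex:bc}, the labels are constant, so $I(U_1;Y_1^n)=I(U_1;Y_3^n)=P+nn_1$. Bit $A_p$ reaches Decoder $2$ through at least one of its two coins with probability $2\phi(\ha_p)$. The port switches compensate for this loss exactly, so $I(U_2;Y_2^n)=nf+nn_2+\Theta$.

In both cases, Lemma~\ref{lem:multi} gives the sum rate $N+\Theta/n$. By Lemma~\ref{lem:test}, its supremum is $N+h_K(\lambda)$. This completes the proof of Theorem~\ref{thm:main}.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:range}}\label{sec:range}

Necessity comes from Lemma~\ref{lem:multi}. For sufficiency, we construct one enumerable set in which the weights select both a program and a rational approximation to its limit.

Let $\alpha_3,\alpha_4,\ldots$ list all lower semicomputable numbers in $[0,1]$, uniformly: for each program, take the supremum of $0$ and its rational outputs in $[0,1]$. Consider all $x=(2^{-k},x_1,x_2,x_3)$, where $k\ge3$ and $x_1,x_2,x_3\in[0,1)$ are multiples of $2^{-k}$. Let
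\[
 q(x)\equiv x_1+2^{-k}x_2+2^{-2k}x_3,\qquad
 \gamma(x)\equiv\min\bigl\{\max\{\alpha_k-q(x),0\},2^{-3k}\bigr\}.
\]
Let $K\subset[0,3]^6$ consist of the vectors $(x,\,2-\|x\|^2/2+t,\,3)$, where $t$ runs over the computed nonnegative lower approximations of $\gamma(x)$. For $x^*$ of the above form and $\mu\in[0,1]$, we have
\[
 h_K(x^*,1,\mu)=2+\tfrac12\|x^*\|^2+3\mu+\sup_x\bigl[\gamma(x)-\tfrac12\|x-x^*\|^2\bigr].
\]
If $x\ne x^*$ and $k$ is the parameter of $x$, then $\|x-x^*\|\ge2^{-k-1}$. Since $2^{-2k-3}\ge2^{-3k}$, the supremum equals $\gamma(x^*)$.

Let $\alpha_k\in[0,1)$ be given. Choose $x^*$ with parameter $k$ and $q(x^*)\le\alpha_k<q(x^*)+2^{-3k}$, and let $3\mu\equiv2-\|x^*\|^2/2+q(x^*)$. Then $\lambda\equiv(x^*,1,\mu)$ is a rational point of $[0,1]^6$, and $h_K(\lambda)=4+\alpha_k$.

Theorem~\ref{thm:main} for this single $K$ now covers $[N_0,N_0+1)$, where $N_0\equiv N+4$. For larger numbers, we add a noiseless link of $m$ bits from Encoder $1$ to the decoders of Message $1$. By (\ref{eq:multi}), this increases the sum capacity by exactly $m$.
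\hfill\IEEEQED

\appendix

\subsection{Tailored Games}\label{sec:game}

Notation in the appendixes is local. Let $\cK$ be a computably enumerable set of strings. For a string $\rho$, we write $\poly$ for quantities bounded by a polynomial in $|\rho|$.

A {\em signed strategy} consists of a finite set $\Omega$, an involution $J$ without fixed points, and involutions $s_{x,1},\ldots,s_{x,2k}$ commuting with $J$ for each question $x$. For $i\le k$, we require $s_{x,i}\omega\in\{\omega,J\omega\}$; the exponent of $J$ is called a {\em readable bit} at $\omega$. These involutions act as Hermitian unitaries $U_{x,i}$ on the functions satisfying $f(J\omega)=-f(\omega)$. When the unitaries of a question commute, their joint eigenspaces define a measurement with outcomes in $\FF^{2k}$. The trace $\tr$ is normalized, and $\|X\|^2\equiv\tr X^*X$.

We apply the following result to the machine that searches for $\rho$ in $\cK$. Questions, answers, and lists of equations have been padded to fixed lengths.

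\begin{lem}[{\cite[Theorem 2.31, with the encoding of Section 2.5]{BCV}}]\label{lem:bcv}
For each $\rho$, there are $k\le\poly$ and a game as follows. A uniform seed $r\in\{0,1\}^k$ determines questions $x_0(r),x_1(r)\in\{0,1\}^k$. The answers are $\alpha,\alpha'\in\FF^{2k}$, and the first $k$ bits of each are readable. The seed and the readable bits determine $k$ equations $c\cdot\alpha+c'\cdot\alpha'=c''$, and the players win if all of them hold. The questions and equations are computable in polynomial time, given $\rho$.
\begin{itemize}
\item If $\rho\in\cK$, some signed strategy wins with probability one, and for every seed its $4k$ involutions commute.
\item If $\rho\notin\cK$, every family of finite-dimensional projective measurements wins with probability at most $1/2$, where $(\alpha,\alpha')$ has probability $\tr P^{x_0}_\alpha P^{x_1}_{\alpha'}$.
\end{itemize}
\end{lem}

Let $s_x^c\equiv s_{x,1}^{c_1}\cdots s_{x,2k}^{c_{2k}}$. We call $(r,\omega)$ {\em good} if the following two conditions hold. First, the $4k$ involutions for $r$ commute at $\omega$. Second, for each equation determined by $r$ and the readable bits at $\omega$, we have $s_{x_0}^c\omega=J^{c''}s_{x_1}^{c'}\omega$, and all points met in evaluating these products have the same $2k$ readable bits as $\omega$.

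The conversion in \cite[Theorem 7.3]{BCLV} loses a factor exponential in the answer length. We need a polynomial loss.

\begin{lem}\label{lem:round}
If $\rho\in\cK$, all pairs are good for some signed strategy. If $\rho\notin\cK$, a fraction at least $1/\poly$ of the pairs is bad for every signed strategy.
\end{lem}
\begin{IEEEproof}
In the perfect strategy, commutation preserves the readable bits. The vector $1_\omega-1_{J\omega}$ is a joint eigenvector of the readable unitaries. On its eigenspace, the product of unitaries specified by each equation equals $(-1)^{c''}$. This proves the first claim.

For the second claim, consider Hermitian unitaries $U_1,\ldots,U_m$ whose commutators have norm at most $\eta$. Let $\Pi^i_b\equiv[1+(-1)^bU_i]/2$, and define
\[
 Q_\alpha\equiv\Pi^1_{\alpha_1}\cdots\Pi^m_{\alpha_m}\cdots\Pi^1_{\alpha_1}.
\]
These positive operators sum to $1$. The operator $\sum_\alpha(-1)^{\alpha_i}Q_\alpha$ is obtained from $U_i$ by applying the contractions $X\mapsto(X+U_jXU_j)/2$ for $j<i$, so it is within $m\eta/2$ of $U_i$. A union bound over $i$ for the distribution $\tr Q_\alpha Q_{\alpha'}$ gives $1-\sum_\alpha\tr Q_\alpha^2\le m^2\eta/2$.

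By \cite[Theorem 1.2]{dlS}, positive operators with sum $1$ and $\sum_\alpha\tr Q_\alpha^2>1-\zeta$ admit a projective measurement on the same space with $\sum_\alpha\|P_\alpha-Q_\alpha\|^2<9\zeta$. Hence $1-\sum_\alpha\tr P_\alpha Q_\alpha=O(m^2\eta)$. It follows that $V_i\equiv\sum_\alpha(-1)^{\alpha_i}P_\alpha$ satisfies $\|V_i-U_i\|^2=O(m^2\eta)$.

We apply this once to each question. Fix $r$, and let $\e_r$ be the fraction of bad points. Call a quantity {\em small} if it is at most $\poly\cdot\sqrt{\e_r}$. The commutators for $r$ have norm at most $2\sqrt{\e_r}$, so every $\|V_i-U_i\|^2$ is small. Primes will refer to the second question.

For readable values $u=(u_0,u_1)$, let $E_u\equiv P_{u_0}P'_{u_1}$ be the product of the marginal projections. Let $D_u=D_{u_0}D'_{u_1}$ be the diagonal projection onto the points with those readable bits. A union bound gives $\sum_{u_0}\|P_{u_0}-D_{u_0}\|^2\le\frac12\sum_i\|V_i-U_i\|^2$, and similarly for $u_1$. Thus $\sum_u\|E_u-D_u\|^2$ is small. The same is true of $\sum_u\|E_u-D_u^\circ\|^2$, where $D_u^\circ$ is the restriction of $D_u$ to good points.

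The probability that a given one of the $k$ equations fails is
\[
 \frac14\sum_u\|V^cE_uV'^{c'}-(-1)^{c''}E_u\|^2,
\]
where $(c,c',c'')$ depends on $u$. We first replace $E_u$ by $D_u^\circ$. We then replace the factors of $V^c$ by those of $U^c$, one at a time. On good points, each partial product preserves $u$, so the partial products for all $u$ together form an injective map. The squared errors of replacing factor $i$ therefore sum to at most $\|V_i-U_i\|^2$. We treat $V'^{c'}$ in the same way after taking adjoints.

Finally, $U^cD_u^\circ(U'^{c'})^*$ is $(-1)^{c''}$ times a subprojection of $D_u$ with the rank of $D_u^\circ$. The failure probability is thus small. Averaging over $r$ gives $1/2\le\poly\cdot\sqrt{E\e_r}$.
\end{IEEEproof}

\subsection{Tests of Polynomial Size}\label{sec:poly}

\begin{lem}\label{lem:poly}
There are tests $\mathsf T_\rho$ with two generators and four labels, whose word lists and rules are computable in polynomial time given $\rho$, such that the following holds. If $\rho\in\cK$, some structure has no violations. If $\rho\notin\cK$, every structure satisfies $\viol(V)\ge|V|/\poly$.
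\end{lem}
\begin{IEEEproof}
We first allow polynomially many generators and label bits. The use of routing is borrowed from probabilistically checkable proofs \cite{PS94}, and the sortedness check is based on \cite{EKKRV}.

Each label contains an {\em address} $(u,u',\pm)$ with $u,u'\in\{0,1\}^{k+1}$. We read $u$ and $u'$ as integers. We also read $u=(b,r)$ as a side and a seed, with question $x(u)\equiv x_b(r)$. The label further contains bits $a_1,\ldots,a_k$. At every point $y$, the test imposes the following conditions.
\begin{enumerate}
\item There is a generator, called a {\em flip}, for each address bit. It changes that address bit only. The flips are commuting involutions. Let $J$ flip the sign and $f$ flip the side.
\item Generators $\sigma_1,\ldots,\sigma_{2k}$ satisfy $\sigma_iy=J^{a_i(y)}y$ for $i\le k$. Let $\sigma'_i\equiv f\sigma_if$. All $\sigma_i,\sigma'_i$ are involutions, commute with each other and with $J$, and preserve $(u,u')$ and $a(y)\equiv\{a_i(y),a_i(fy)\}_{i\le k}$.
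\item Suppose $b=0$. For the $j$-th equation determined by $(r,a(y))$, generators $p_{j,i},p'_{j,i}$ satisfy $p_{j,i}y=\sigma_i^{c_i}y$ and $p'_{j,i}y=\sigma_i'^{c'_i}y$, and
\[
 p_{j,1}\cdots p_{j,2k}\,y=J^{c''}p'_{j,1}\cdots p'_{j,2k}\,y .
\]
\item A {\em router} is a product of $4k+3$ new generators, assigned to the bits of $(u,u')$ in the order $1,\ldots,2k+2,\ldots,1$. Each must either fix $y$ or act on $y$ as its assigned flip. There are routers $R,T_0,\ldots,T_{k+1}$, and $T_j$ must change $(u,u')$ into $(u+[u'\bmod2^j],u')$, with addition modulo $2^{k+1}$. Let $\tilde x(y)$ be the question of $Ry$, and let $\tilde\sigma_i\equiv R^{-1}\sigma_iR$. Say that $T$ is {\em consistent} at $y$ if $\tilde x(Ty)=\tilde x(y)$ and $T\tilde\sigma_iy=\tilde\sigma_iTy$ for all $i$. Every flip of a bit of $u'$ must be consistent. If the addition does not overflow, then $T_j$ must be consistent or satisfy $\tilde x(y)<\tilde x(T_jy)$.
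\end{enumerate}

Assume $\rho\in\cK$. Take $V\equiv\{0,1\}^{2k+2}\times\Omega$, and let $\sigma_i$ act as $s_{x(u),i}$ on $\Omega$. By the Bene\v s theorem \cite{B65}, a router can realize any permutation of the pairs $(u,u')$. Choose $R$ to permute $u$ so that $\tilde x$ is nondecreasing in $u$. All conditions then hold.

Conversely, let a fraction $\e$ of the points be violated. We say {\em most} for all but a fraction $\poly\cdot\e$, and we may assume that this fraction is small. Words are permutations. Therefore, if a structure is modified but is kept intact at most points, then most points remain unviolated.

{\em Coordinates.} Let $\beta(y)$ be the address, and let $f^z$ be the ordered product of the flips indexed by a binary vector $z$. For an address $\beta_0$, define $\kappa(y)\equiv f^{\beta(y)+\beta_0}y$. The map $y\mapsto(\beta(y),\kappa(y))$ is injective. For uniform $\beta_0$, the exponent is uniform and independent of $y$. Hence, for most $(\beta_0,y)$, the point $\kappa(y)$ has address $\beta_0$ and is unchanged when a flip is applied to $y$. The set $\{0,1\}^{2k+3}\times\beta^{-1}(\beta_0)$ has average size $|V|$. For a suitable $\beta_0$, we can thus identify most points of this set with most points of $V$. We may assume that $V=\{0,1\}^{2k+2}\times\Omega$ with exact addresses and flips, where $\Omega$ includes the sign. Routers preserve the $\Omega$-coordinate at most points.

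{\em Equal questions.} Let the {\em record} of $y$ consist of $\tilde x(y)$ and the $\Omega$-coordinates of all $\tilde\sigma_iy$. One record {\em precedes} another if its question is smaller or the records are equal. This relation is transitive. By walking between two random values of $u'$, we find that most records agree with a function $\mathsf R_\omega(u)$ of $(u,\omega)$ alone.

Call a pair $u\le v$ {\em wrong} if $\mathsf R_\omega(u)$ does not precede $\mathsf R_\omega(v)$. By the conditions on $T_j$ and the Markov inequality, most $(u,\omega)$ have the following property: for every $j$, on each side of $u$, fewer than $2^j/8$ points at distance less than $2^j$ form a wrong pair with $u$. Suppose $u_1<u_2$ both have this property for the same $\omega$. Take the least $j$ with $2^j>u_2-u_1$. The interval $[u_1,u_2]$ has more than $2^{j-1}$ points, so one of them forms a wrong pair with neither endpoint. Hence equal questions at $u_1,u_2$ imply equal records. Applying $R$, we obtain maps $s_{x,i}:\Omega\to\Omega$ such that
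\[
 \sigma_i(u,u',\omega)=(u,u',s_{x(u),i}\omega)\quad\text{at most points}.
\]

{\em Strategy.} For $s=s_{x,i}$, keep those $\omega$ for which $s$ restricts to an involution of $\{\omega,J\omega,s\omega,Js\omega\}$ commuting with $J$. For $i\le k$, also require $s\omega\in\{\omega,J\omega\}$. Replace $s$ by the identity elsewhere. This gives a signed strategy, which still agrees with $\sigma_i$ at most points by condition~2.

For uniform $y$, every point met along the products in condition~3 is uniform. For most $y$, these points therefore have the same $(u,u')$ and the same readable bits, and so they use the same equation. Hence most $(r,\omega)$ are good. If $\rho\notin\cK$, Lemma~\ref{lem:round} gives $\e\ge1/\poly$.

{\em Two generators.} Pad the generators and label bits to $\pi_0,\ldots,\pi_{m-1}$ and $\ell_0,\ldots,\ell_{m-1}$. Introduce generators $\gamma_1,\gamma_2$, and labels consisting of a bit and a mark. Read $\pi_i$ as $\gamma_1^{-i}\gamma_2\gamma_1^i$, and read $\ell_i(y)$ as the bit of $\gamma_1^iy$. Require that some $\gamma_1^iy$ with $0\le i<m$ is marked. At marked points, require that all $\pi_i^{\pm1}y$ are marked and that the previous test passes.

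A structure $V$ without violations gives one on $V\times\mathbb Z_m$, where $\gamma_1$ increments $i$, $\gamma_2$ acts as $\pi_i$ on layer $i$, the bit is $\ell_i$, and layer $0$ is marked. Conversely, the marked points have density at least $(1-\e)/m$. We restrict each $\pi_i$ to them and extend it to a permutation. Most marked points then pass the previous test.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{sec:single}

By dividing $K$ by an integer and multiplying $r$ by it afterwards, we may assume $K\subset[0,1)^d$. Let $\Sigma\equiv\{0,1\}^d\times\{0,1\}^d$. We read $\rho\in\Sigma^j$ as digit vectors $z_1,\ldots,z_{2j}$, and define
\[
 \val(\rho)\equiv\sum_{i\le2j}2^{-i}z_i,\qquad
 \dig(\rho)\equiv z_j,\qquad \dig(\emptyset)\equiv0 .
\]
Let $\cK$ be the set of strings whose value is dominated by a point of $K$. It is computably enumerable and closed under prefixes. Let $\mathsf T_\rho$ be given by Lemma~\ref{lem:poly}. The idea is to reward a string of length $j$ only for digit $j$, although it certifies $2j$ digits. This margin absorbs the polynomial loss.

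We use one nondeterministic one-tape machine. Its input is $\triangleright\rho\square\square\cdots$, with a digit vector stored in the first cell. It {\em issues an instruction} by visiting the first cell in a designated state. For each word of $\mathsf T_\rho$, it issues a reset, then the letters from right to left, and then a claim. A claim consists of a guessed label and a guessed bit saying whether the word closes. The times of all instructions depend only on $\rho$.

The machine accepts if three conditions hold: the rule does not reject the claimed labels, every selected word was claimed to close, and the stored digit is $\dig(\rho)$. Its space-time diagram fits in a rectangle of area $p(|\rho|)$ for a polynomial $p$. Fix an integer $Z\ge\sum_{j\ge0}2^{-j}p(j)$.

{\em The test.} The generators are $e$ (east), $u$ (up), $\gamma_1,\gamma_2,c_0,c_1,\tau$, and $z$. A label contains a counter in $\mathbb Z_Z$, a parity bit, and a {\em node label}, which is a label of $\mathsf T_\rho$. It may also contain a cell of a diagram, with the transition chosen there and with flags for the four borders. A {\em corner} is a cell with the left and bottom flags, and these are exactly the cells holding $\triangleright$. The following conditions are imposed at each point $q$.
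\begin{enumerate}
\item If $q$ is a cell without the right flag, then $eq$ is a cell without the left flag and with the same top and bottom flags. The symmetric condition holds for $u$. If $q$ has neither the right nor the top flag, then $euq=ueq$. The usual local checks require an initial configuration in the bottom row, a correct transition between consecutive rows, a head that stays within the borders, and acceptance in the top row.
\item Let $\gamma\in\{\gamma_1^{\pm1},\gamma_2^{\pm1}\}$. If $q$ is a bottom cell not holding $\square$, then $\gamma eq=e\gamma q$, and $\gamma q,\gamma eq$ are bottom cells with the same input symbols as $q,eq$. For $c_0,c_1$, the same is required whenever $eq$ holds a letter of $\Sigma$, except that the last letter must be mapped to $\square$. At a corner with a nonempty string, $c_iq$ has parity $i$.
\item Let $q$ be a left cell without the top flag. Then $uq$ has the same node label, and $\gamma uq=u\gamma q$ for the four $\gamma$ above. We require $\tau uq=uq$ at a reset, $\tau uq=u\gamma\tau q$ at a letter $\gamma$, and $\tau uq=u\tau q$ otherwise. At a claim, $\tau q$ has the claimed node label, and $\tau q=q$ if closure is claimed.
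\item The generator $z$ increments the counter. Corners with the empty string have counter $0$.
\end{enumerate}
Let $r$ be $Z$ times the stored digit at a corner, and $0$ elsewhere.

{\em Structures without violations.} Let $\rho\in\cK$ have length $m$ and prefixes $\rho_0,\ldots,\rho_m$. Choose $n_0$ so that each $n_02^{-j}$ is a multiple of the size of a structure passing $\mathsf T_{\rho_j}$. On $Zn_0$ points, place $n_02^{-j}$ accepting diagrams with input $\rho_j$ for every $j\le m$. They fit by the choice of $Z$.

The diagrams for $\rho_j$ are indexed by copies of that structure, on which $\gamma_1,\gamma_2$ act cell by cell. The maps $c_0,c_1$ send them onto the two parity halves of the diagrams for $\rho_{j-1}$. In each row, $\tau$ acts as the word issued since the last reset. All partial maps extend to permutations, and the $n_0$ corners for $\rho_0$ can be placed at counter $0$. The mean of $r$ is $\sum_{j\le m}2^{-j}z_j$. Truncations of the points of $K$ therefore approach $h_K(\lambda)$.

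{\em Upper bound.} Let $v\equiv\viol(V)$. From a corner $q$, explore the points $u^te^iq$ row by row, up to the right and top flags. Call $q$ {\em sound} if no violated point is met. In that case the exploration ends, since the generators are permutations and cannot return to the left or bottom border, and it traces an accepting diagram. For an unsound corner, the first violated point determines $q$: we go down to the bottom flag and then west to the left flag. Hence at most $v$ corners are unsound.

Let $n(\rho)$ be the number of sound corners with string $\rho$. Let $b(\rho)$ count those among them that are linked by condition~2 to an unsound corner. There are six links, so $\sum_\rho b(\rho)\le6v$. Conditions~2 and~4 give
\begin{equation}
 n(\emptyset)\le\frac{|V|}Z+v,\qquad
 \sum_{s\in\Sigma}[n(\rho s)-b(\rho s)]\le\frac{n(\rho)}2 .
 \label{eq:tree}
\end{equation}

Restrict $\gamma_1,\gamma_2$ to the sound corners with string $\rho$, and extend them to permutations of this set. For all but $\poly\cdot b(\rho)$ of these corners $q$, the words of $\mathsf T_\rho$ meet no corner counted by $b(\rho)$. For such $q$, condition~3 gives $\tau u^tq=u^twq$ by induction, where $w$ is the word issued since the last reset. The claimed labels and closures are then true, and $q$ passes $\mathsf T_\rho$. Lemma~\ref{lem:poly} yields
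\begin{equation}
 n(\rho)\le\poly(|\rho|)\,b(\rho)\quad\text{if }\rho\notin\cK .
 \label{eq:invalid}
\end{equation}

Let $n'(\emptyset)\equiv\min\{n(\emptyset),|V|/Z\}$. Recursively choose real numbers $0\le n'(\rho s)\le n(\rho s)$ whose sum over $s$ is $\min\{\sum_sn(\rho s),n'(\rho)/2\}$. By (\ref{eq:tree}), the loss $\Delta_j\equiv\sum_{|\rho|=j}[n(\rho)-n'(\rho)]$ satisfies
\[
 \Delta_0\le v,\qquad \Delta_j\le\tfrac12\Delta_{j-1}+\sum_{|\rho|=j}b(\rho).
\]
Hence $\sum_j\Delta_j\le14v$. There is a random finite string $\mathsf R$ that begins with each nonempty $\rho$ with probability $2^{|\rho|}Zn'(\rho)/|V|$. We have
\[
 \sum_{q\in V}\lambda\cdot r(\ell(q))
 \le15dZv+Z\sum_\rho n'(\rho)\lambda\cdot\dig(\rho)
 \le15dZv+|V|\,E[\lambda\cdot\val(\mathsf R)].
\]
If $\mathsf R\in\cK$, then $\lambda\cdot\val(\mathsf R)\le h_K(\lambda)$. If its shortest prefix outside $\cK$ has length $j$, the excess over $h_K(\lambda)$ is at most $d\,4^{1-j}$. Therefore
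\begin{align*}
 |V|\bigl[E[\lambda\cdot\val(\mathsf R)]-h_K(\lambda)\bigr]
 &\le4dZ\sum_{\rho\notin\cK}2^{-|\rho|}n(\rho)\\
 &\le24dZv\,\sup_j2^{-j}\poly(j),
\end{align*}
where the second inequality comes from (\ref{eq:invalid}). The supremum is finite, which proves (\ref{eq:test}).
\hfill\IEEEQED

\end{document}
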